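\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{Stochastic Top-$K$ Subset Bandits with Non-Linear Feedback:\\ A Short Proof of the Sort-and-Merge Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a top-$K$ subset bandit, an agent repeatedly picks $K$ of $N$ arms and sees one number, a possibly non-linear function of their rewards. Agarwal, Aggarwal, Quinn and Umrawal introduced the algorithm CMAB-SM for this problem, with a regret bound of $\tilde O(K^{1/2}N^{1/3}T^{2/3})$ over $T$ steps. We derive this bound in about a page from Hoeffding's inequality and one invariant of the merged list. The proof covers all $N$, $K$ and $T$, provided that a comparison left unresolved during a merge goes to the arm already on the list. Some such provision is necessary: with the original choice, the larger sample mean, the uniform bound is false. For that choice our proof still gives the bound on each fixed instance for all large $T$.
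\end{abstract}

\section{Introduction}

An agent that selects several items at once, such as a bundle of products or a set of advertisements, often learns only how well the whole selection did. Treating each selection of $K$ out of $N$ items as a separate arm of a Multi-Armed Bandit requires $\binom NK$ estimates. When the joint reward is non-linear, linear regression does not recover the values of the items either.

\citet{source}, referred to below as AAQU, address this by comparing actions that differ in one arm. Their algorithm CMAB-SM sorts groups of $K+1$ arms, merges the groups one at a time into a list of $K$ arms, and then plays that list. Their main theorem bounds its regret by $\tilde O(K^{1/2}N^{1/3}T^{2/3})$, where $\tilde O$ hides logarithms and a Lipschitz constant. The argument goes through seven lemmas proved in six appendices. This paper gives a short replacement.

One line of the algorithm needs attention. A merge may reach its finest precision without separating the two arms it is comparing. The main pseudo-code of AAQU (their Algorithm~3) does not say which arm then wins. Their prose and their appendix choose the larger sample mean. We show that the theorem, as a bound uniform over instances, is false for that choice. We therefore let the arm already on the list win, and prove the uniform bound for this rule.

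\subsection{Our Contributions}

\begin{enumerate}
\item With this rule, we prove the regret bound of CMAB-SM for all $N$, $K$, $T$ and every partition into groups, under the original assumptions and parameters (Theorem~\ref{thm:main}). The complete proof is Lemma~\ref{lem:swap} and Sections~\ref{sec:bounds}--\ref{sec:main}.
\item For the sample-mean rule, the same proof gives the bound on each fixed instance for large $T$. We also give instances with $T=N^2$ on which that rule has linear regret (Proposition~\ref{prop:false}).
\item If any algorithm with linear storage is acceptable, a one-paragraph argument gives regret $\tilde O(N^{1/3}T^{2/3})$, without the factor $K^{1/2}$ (Proposition~\ref{prop:uniform}).
\end{enumerate}

\subsection{Key techniques}

AAQU bound the duration of each subroutine in terms of the gaps between arms, and track the failure probabilities of sorts and merges separately. Neither step is needed. The algorithm tries at most $3N$ actions and caps the samples of each, so its exploration time has a deterministic bound. One union bound then covers every estimate.

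What remains is to show that the final list is good. We maintain that each listed arm is, up to a fixed tolerance, at least as good as every arm seen so far that is not ahead of it. A new arm overtakes a listed arm only if it really is better, so the tolerance does not grow from merge to merge.

\subsection{Related Work}

We know of no other analysis of CMAB-SM than that of its authors. Their later algorithm DART \citep{dart} has a stated regret of $\tilde O(K\sqrt{KNT})$ under related assumptions. That rate is better for long horizons, but it does not imply the present one: it is trivial at $T=NK^3$. \citet{nie} turn offline algorithms that tolerate evaluation errors into bandit algorithms with $T^{2/3}$ regret. We use the same standard explore-then-commit accounting. Their reduction takes tolerance to errors as a hypothesis, and that is the point to be proved here.

Our ingredients come from work on noisy comparisons. \citet{rank} measure a list by its worst inversion and show that a merge adds at most the comparison error to it. Our invariant adapts their measure to truncated lists. Replacing a running maximum only when the challenger is clearly better is the idea of \textsc{Seq-Eliminate} \citep{maxing}. Lemma~\ref{lem:merge} combines these two ideas. The accumulation of small errors in sequential selection is also known \citep{acharya,assadi}, and Proposition~\ref{prop:false} shows that it occurs in CMAB-SM.

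Scoring an arm by the rewards of random actions that contain it appears in \citet{bestofk} and in DART. Proposition~\ref{prop:uniform} analyzes this score without their elimination steps.

\subsection{Organization}

Section~\ref{sec:setup} states the model and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:regret} proves the regret bound, and Section~\ref{sec:concl} concludes. The appendices prove the two propositions, which the theorem does not use.

\section{Problem Formulation and Assumptions}\label{sec:setup}

\subsection{Problem Setup}

Let $1\le K<N$. At each step, arm $i\in[N]$ produces a copy of a random variable $X_i\in[0,1]$ with mean $m_i$, independently across arms and steps. An action $\mathbf a=(a_1,\dots,a_K)$ consists of $K$ distinct arms. Playing it reveals only the reward $f(X_{a_1},\dots,X_{a_K})$, where $f:[0,1]^K\to[0,1]$. Let $\mu_{\mathbf a}$ be the expected reward and $\mu^*=\max_{\mathbf a}\mu_{\mathbf a}$. If $\mathbf a_t$ is played at step $t$, the expected regret is
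\[
W(T)=\E\sum_{t=1}^T(\mu^*-\mu_{\mathbf a_t}).
\]
Logarithms are natural.

\subsection{Assumptions}

We use the five assumptions of AAQU, with $U$ the larger of their two Lipschitz constants. The algorithm does not know $U$.

\begin{assumption}[Symmetry]
Permuting the arguments of $f$ leaves its value unchanged.
\end{assumption}

Actions may therefore be treated as sets. We write $B+x$ for $B\cup\{x\}$, where $|B|=K-1$ and $x\notin B$.

\begin{assumption}[Stochastic dominance]
Any two arms can be labeled $x,y$ so that $P(X_y\ge u)\ge P(X_x\ge u)$ for all $u$, with strict inequality for some $u$. In particular, the means are distinct.
\end{assumption}

\begin{assumption}[Monotonicity]
The function $f$ is strictly increasing in each argument.
\end{assumption}

\begin{assumption}[Upper Lipschitz bound]\label{as:upper}
For any two actions, listed in any order, $|\mu_{\mathbf a}-\mu_{\mathbf b}|\le U\big(\sum_k(m_{a_k}-m_{b_k})^2\big)^{1/2}$.
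\end{assumption}

\begin{assumption}[Lower Lipschitz bound]\label{as:lower}
For any actions $B+x$ and $B+y$, $|m_y-m_x|\le U|\mu_{B+y}-\mu_{B+x}|$.
\end{assumption}

\section{The Algorithm}\label{sec:alg}

CMAB-SM learns about two arms by exchanging one for the other in an action. The following lemma contains everything we need from the assumptions. Put $\kappa=\min(K,N-K)$.

\begin{lemma}[Exchanging arms]\label{lem:swap}
\leavevmode
\begin{enumerate}
\item[(a)] If $c\ge0$ and $\mu_{B+y}\le\mu_{B+x}+c$, then $m_y\le m_x+Uc$.
\item[(b)] If $\varepsilon\ge0$ and $m_y\le m_x+\varepsilon$ for all $x\in\mathbf a$ and $y\notin\mathbf a$, then $\mu^*-\mu_{\mathbf a}\le U\varepsilon\sqrt\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $m_y>m_x$. Then $y$ dominates $x$, so applying both quantile functions to one uniform variable, independent of the arms in $B$, couples them with $X_y\ge X_x$. Monotonicity gives $\mu_{B+y}\ge\mu_{B+x}$, and Assumption~\ref{as:lower} then gives (a), which is trivial when $m_y\le m_x$.

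The same exchange shows that the set $\mathbf a^*$ of the $K$ arms with the largest means is optimal. Match $\mathbf a^*$ with $\mathbf a$, pairing each common arm with itself. At most $\kappa$ pairs remain, each with a difference of means in $[0,\varepsilon]$. Assumption~\ref{as:upper} gives (b).
\end{proof}

The parameters of CMAB-SM are
\[
\lambda=\Big(\frac{256N\log 2NT}{T}\Big)^{1/3},\qquad
\Delta_r=2^{-r},\qquad
n_r=\Big\lceil\frac{2\log TNK}{\Delta_r^2}\Big\rceil .
\]
If $\lambda\ge1/2$, the algorithm plays an arbitrary action throughout. Otherwise its subroutines work in rounds $r=1,\dots,R$, where $R$ is the last index with $\Delta_R>\lambda$. Write $\Delta=\Delta_R$, so that $\lambda<\Delta\le2\lambda$. The \emph{interval} of an action with $n_r$ samples is its sample mean $\hat\mu$ plus or minus $\Delta_r$. Every call to a subroutine starts with fresh samples.

The arms are split arbitrarily into $g=\lceil N/(K+1)\rceil$ groups of size $K+1$, the last of which may be smaller. The list $G^*$ starts as the first $K$ arms that SORT returns for the first group. Each later group is sorted and then merged into $G^*$. Finally, $G^*$ is played until time $T$.\footnote{AAQU print two slightly different versions of each subroutine. We take the retirement test of SORT from their Algorithm~4 and the stopping test of MERGE from their Algorithm~3. They do not say how MERGE treats arms borrowed by the last group. We delete these arms after sorting, so that no action repeats an arm.}

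\subsection{SORT}

A short group first borrows other arms to reach size $K+1$. Each arm of the group is represented by the action that omits it. In round $r$, every action not yet retired is brought to $n_r$ samples. An action then retires if its sample mean is more than $2\Delta_r$ from all the others. After the last round, SORT lists the group's own arms in increasing order of the sample means of their actions, so the apparently best arm comes first.

\subsection{MERGE}

MERGE builds a new list of $K$ arms from $G^*$ and a sorted group. At each step it compares the first unused arm $x$ of $G^*$, the \emph{incumbent}, with the first unused arm $y$ of the group, the \emph{challenger}, and appends the winner. If the group is used up, it appends $x$.

Let $B=G^*\setminus\{x\}$, where $G^*$ stays fixed during the call. In round $r$ of the comparison, $B+y$ is brought to $n_r$ samples and $B+x=G^*$ to $n_s$ samples. The samples of $G^*$ and the counter $s$ are kept throughout the call. The counter starts at $1$ and becomes $\max(s,r+1)$ after an inconclusive round $r$, so $r\le s\le R+1$. Once the two intervals are disjoint, the arm with the higher interval wins. If they still overlap in round $R$, one of two rules decides.
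\begin{itemize}
\item \emph{Incumbent rule:} $x$ wins.
\item \emph{Sample-mean rule:} the arm whose action has the larger sample mean wins.
\end{itemize}
We use the incumbent rule unless stated otherwise. The choice does not affect the $O(N)$ storage or the $O(K\log K)$ time per step.

\section{Regret Analysis of the algorithm}\label{sec:regret}

\subsection{Bounds on exploration time and exploitation regret}\label{sec:bounds}

Assume $\lambda<1/2$. Let $\mathcal E$ be the event that every interval formed by the algorithm contains the expected reward of its action. We use the inequality of \citet{hoeffding}: the average of $n$ i.i.d.\ variables in $[0,1]$ is more than $u$ from its expectation with probability at most $2e^{-2nu^2}$.

\begin{lemma}[Exploration time and error probability]\label{lem:time}
Under either rule, exploration takes at most $\lambda T$ steps, and $P(\mathcal E^c)\le\lambda$.
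\end{lemma}

\begin{proof}
There are $2g-1$ calls, each sampling at most $K+1$ actions. This gives at most $3N$ sample sequences, each of length at most
\begin{equation}\label{eq:cap}
n_{R+1}\le\frac{9\log TNK}{\lambda^2}\le\frac{18\log2NT}{\lambda^2}\le\frac{\lambda T}{3N},
\end{equation}
which proves the first claim. Imagine each sequence drawn in full when it is started. Given the past, its terms are i.i.d., so each of its $R+1$ possible intervals fails with probability at most $2(TNK)^{-4}\le1/T$. The number of these intervals is at most $3N(R+1)\le3Nn_{R+1}\le\lambda T$.
\end{proof}

\begin{definition}[Nearly sorted list]
A list of arms from a set $S$ is \emph{$\varepsilon$-sorted in $S$} if $m_z\le m_x+\varepsilon$ for each listed arm $x$ and each $z\in S$ that is listed after $x$ or not listed at all.
\end{definition}

\begin{lemma}[Sort accuracy]\label{lem:sort}
On $\mathcal E$, the output of SORT is $2U\Delta$-sorted in its group.
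\end{lemma}

\begin{proof}
Let $x$ precede $y$, and let $B$ consist of the other $K-1$ arms in the call. The final estimates satisfy $\hat\mu_{B+y}\le\hat\mu_{B+x}$. By Lemma~\ref{lem:swap}(a), it suffices to show $\mu_{B+y}\le\mu_{B+x}+2\Delta$. This is immediate if both actions were sampled in round $R$.

Otherwise, let $r$ be the last round in which both were sampled. One of them retired then, so their estimates were more than $2\Delta_r$ apart, and hence in the true order. Afterwards one estimate stayed fixed and the other stayed within $2\Delta_r$ of its round-$r$ value. The final estimates are thus also in the true order, and $\mu_{B+y}\le\mu_{B+x}$.
\end{proof}

\begin{lemma}[Merge invariant]\label{lem:merge}
Suppose that $G^*$ is $6U\Delta$-sorted in the set $S$ of arms of the earlier groups. On $\mathcal E$, merging it with the next sorted group $G$ gives a list that is $6U\Delta$-sorted in $S\cup G$.
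\end{lemma}

\begin{proof}
Consider a step with incumbent $x$ and challenger $y$. By the hypothesis and Lemma~\ref{lem:sort}, every arm $z\in S\cup G$ not yet appended satisfies
\begin{equation}\label{eq:heads}
m_z\le\max(m_x+6U\Delta,\ m_y+2U\Delta).
\end{equation}
If $y$ wins, its interval lies above that of $x$, so $m_x\le m_y$ by Lemma~\ref{lem:swap}(a). If $x$ wins, either its interval lies above that of $y$, or the two overlap and have radii at most $\Delta$. Then $\mu_{B+y}\le\mu_{B+x}+4\Delta$, so $m_y\le m_x+4U\Delta$. In both cases the right side of \eqref{eq:heads} is at most the winner's mean plus $6U\Delta$, as required. If $G$ is used up, only arms of $S$ remain and the hypothesis applies directly.
\end{proof}

\subsection{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Under Assumptions 1--5, for all $1\le K<N$, all $T\ge1$ and every partition into groups, CMAB-SM with the incumbent rule satisfies
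\[
W(T)\le\big(2+12U^2\sqrt K\big)\lambda T=\tilde O\big(K^{1/2}N^{1/3}T^{2/3}\big).
\]
The same bound holds with the sample-mean rule whenever the arm means are pairwise more than $4U\lambda$ apart, and hence on each fixed instance for all large $T$.
\end{theorem}

\begin{proof}
If $\lambda\ge1/2$, then $W(T)\le T\le2\lambda T$. Otherwise, Lemmas~\ref{lem:sort} and~\ref{lem:merge} show by induction that on $\mathcal E$ the final list is $6U\Delta$-sorted in $[N]$. By Lemma~\ref{lem:swap}(b), playing it costs at most $6U^2\Delta\sqrt K\le12U^2\lambda\sqrt K$ per step. No step costs more than $1$, so by Lemma~\ref{lem:time} exploration and the event $\mathcal E^c$ each add at most $\lambda T$.

The incumbent rule was used only to obtain $m_x\le m_y$ when $y$ wins. Under the sample-mean rule, a win for $y$ on $\mathcal E$ gives $\mu_{B+x}\le\mu_{B+y}+2\Delta$, so $m_x\le m_y+4U\lambda$. If the means are more than $4U\lambda$ apart, this again forces $m_x\le m_y$.
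\end{proof}

The explicit bound stated by AAQU has the same factor $(\log2NT)^{1/3}$. It has a smaller numerical constant and grows as $U^3$, where ours grows as $U^2$.

\subsection{Failure of the sample-mean rule}

In their Appendix~F, AAQU infer that an arm of the final action can fall short by more than $\lambda$ only if some call to SORT or MERGE has failed. However, every merge can be accurate to within $\lambda$ while the small losses add up. The next result shows that this really happens, so the condition on the means in the second part of Theorem~\ref{thm:main} cannot simply be dropped.

\begin{proposition}[Linear regret]\label{prop:false}
For even $N$ there are instances satisfying Assumptions 1--5 with $K=U=1$ on which CMAB-SM, with the sample-mean rule, groups taken in index order and $T=N^2$, has $W(T)\ge(1/2-o(1))T$ as $N\to\infty$.
\end{proposition}

A uniform bound of $\tilde O(K^{1/2}N^{1/3}T^{2/3})$ would give $\tilde O(T^{5/6})$ here. In the construction the means decrease so slowly that each merge is nearly a fair coin toss, and the incumbent drifts to the worst arms. Appendix~\ref{app:false} gives the proof.

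\subsection{Discussion of the factor $K^{1/2}$}

The factor $K^{1/2}$ can be avoided by a different algorithm, in which each reward informs the estimates of $K$ arms at once.

\begin{proposition}[Uniform exploration]\label{prop:uniform}
For the first $\lceil\lambda T\rceil$ steps, play independent uniformly random actions and add each reward to the score of every arm played. Then play the $K$ arms with the highest scores. Under Assumptions 1--5,
\[
W(T)\le(1+U^2)\lambda T+2=\tilde O\big(N^{1/3}T^{2/3}\big).
\]
\end{proposition}

This algorithm needs $O(N)$ storage, $O(K)$ time per step, and one $O(N)$ selection. The proof, in Appendix~\ref{app:uniform}, uses only Lemma~\ref{lem:swap} and Markov's inequality.

\section{Conclusions and Future Work}\label{sec:concl}

When unresolved comparisons go to the incumbent, the regret bound of CMAB-SM follows from a count of samples, one union bound and one invariant. When they go to the larger sample mean, the bound holds eventually on each instance, but not uniformly. Our counterexample uses an unfavorable order of the groups. We do not know whether a random partition restores the uniform bound for the sample-mean rule for all $K$.

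\begin{thebibliography}{9}

\bibitem[Acharya et~al.(2016)]{acharya}
J.~Acharya, M.~Falahatgar, A.~Jafarpour, A.~Orlitsky and A.~T. Suresh.
Maximum selection and sorting with adversarial comparators and an application to density estimation. arXiv:1606.02786, 2016.

\bibitem[Agarwal et~al.(2020)]{dart}
M.~Agarwal, V.~Aggarwal, C.~J. Quinn and A.~K. Umrawal.
DART: aDaptive Accept RejecT for non-linear top-$K$ subset identification. arXiv:2011.07687, 2020.

\bibitem[Agarwal et~al.(2021)]{source}
M.~Agarwal, V.~Aggarwal, C.~J. Quinn and A.~K. Umrawal.
Stochastic top-$K$ subset bandits with linear space and non-linear feedback. In \emph{Algorithmic Learning Theory}, PMLR 132:306--339, 2021. arXiv:1811.11925.

\bibitem[Assadi and Wang(2020)]{assadi}
S.~Assadi and C.~Wang.
Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. arXiv:2004.04666, 2020.

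\bibitem[Falahatgar et~al.(2017a)]{maxing}
M.~Falahatgar, Y.~Hao, A.~Orlitsky, V.~Pichapati and V.~Ravindrakumar.
Maxing and ranking with few assumptions. In \emph{Advances in Neural Information Processing Systems 30}, pages 7060--7070, 2017.

\bibitem[Falahatgar et~al.(2017b)]{rank}
M.~Falahatgar, A.~Orlitsky, V.~Pichapati and A.~T. Suresh.
Maximum selection and ranking under noisy comparisons. arXiv:1705.05366, 2017.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Nie et~al.(2023)]{nie}
G.~Nie, Y.~Y. Nadew, Y.~Zhu, V.~Aggarwal and C.~J. Quinn.
A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback. arXiv:2301.13326, 2023.

\bibitem[Simchowitz et~al.(2016)]{bestofk}
M.~Simchowitz, K.~Jamieson and B.~Recht.
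Best-of-$K$ bandits. arXiv:1603.02752, 2016.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}

Take $f(u)=u$, and let $X_i$ be uniform on $[\theta_i,\theta_i+\frac12]$ with $\theta_i=(N-i)/(2N)$. The assumptions hold with $U=1$, and the laws of $X_i$ and $X_j$ are at total variation distance $|i-j|/N$. The groups are $\{1,2\},\{3,4\},\dots$. Since $T=N^2$, we have $\lambda\to0$ and $\lambda\ge N^{-1/3}$. By \eqref{eq:cap}, $n_R=O(N^{2/3}\log N)$.

As $K=1$, each merge is one comparison on fresh samples, with $s=r$ in every round. The sample-mean rule treats the two arms symmetrically, so each would win with probability $1/2$ if they had the same continuous law. Coupling the challenger's $n_R$ potential samples with samples from the incumbent's law shows that, given the past, incumbent $x$ beats challenger $y$ with probability at most
\[
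\frac12+\frac{n_R|x-y|}{N}.
\]
Let $\ell=\lceil5\log N\rceil$. If $x$ comes from one of the $\ell$ groups just before that of $y$, then $|x-y|\le2\ell+1$, and this probability is at most $2/3$ for large $N$. The arm selected from a given group therefore survives the next $\ell$ merges with probability at most $(2/3)^\ell\le N^{-2}$.

By a union bound, with probability at least $1-1/N$ the final arm belongs to the last $\ell$ groups. Its mean is then at least $1/2-\ell/N$ below $m_1$. By Lemma~\ref{lem:time}, it is played for at least $(1-\lambda)T$ steps. Hence $W(T)\ge(1/2-o(1))T$. \qed

\section{Proof of Proposition~\ref{prop:uniform}}\label{app:uniform}

We may assume $\lambda\le1$. Put $\gamma=\lambda/\sqrt\kappa$ and fix arms with $m_y>m_x+U\gamma$. By Lemma~\ref{lem:swap}(a), $\mu_{B+y}-\mu_{B+x}>\gamma$ for every $B$ avoiding both. A uniform action contains $y$ but not $x$ with probability
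\[
q=\frac{K(N-K)}{N(N-1)}\ge\frac{\kappa}{2N}.
\]
Let $D\in[-1,1]$ be the change in the score of $y$ minus the score of $x$ in one step. It vanishes unless exactly one of the two arms is played, so $\E D^2\le2q$. Pairing $B+y$ with $B+x$ gives $\E D\ge q\gamma$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,
\[
\E e^{-\gamma D/4}\le1-\frac{q\gamma^2}{8}\le e^{-\lambda^2/(16N)}.
\]
By independence and Markov's inequality, $x$ finishes with at least the score of $y$ with probability at most $e^{-\lambda^3T/(16N)}=(2NT)^{-16}$. There are at most $N^2$ such pairs. So, with probability at least $1-1/T$, the selected action satisfies the hypothesis of Lemma~\ref{lem:swap}(b) with $\varepsilon=U\gamma$, and costs at most $U^2\lambda$ per step. Exploration adds at most $\lambda T+1$ to the regret, and the failure event adds at most $1$. \qed

\end{document}
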